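# Φ-No-Regret Learning from Bandit Feedback at the Optimal Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Greenwald and Jafari proved that, for every finite set Φ of linear transformations, an agent who observes the rewards of all its actions can learn with Φ-no-regret. We study an agent who observes only the reward it collects. With $m$ actions and $T$ rounds, the known regret bound in this setting is $O(\sqrt{mT\log|\Phi|})$. We replace the factor $m$ by the largest number of actions that any one element of Φ moves. For internal regret, this lowers the bound from $O(\sqrt{mT\log m})$ to $O(\sqrt{T\log m})$. A matching lower bound shows that the minimax expected internal regret under bandit feedback is $\Theta(\min\{T/m,\sqrt{T\log m}\})$ for all $T\ge m$. We also determine the minimax rate for a two-parameter family of sets Φ. Our upper bounds carry over to the convergence of empirical play to the set of Φ-equilibria, among players who know neither the game nor one another's actions.

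## 1 Introduction

Suppose that an agent chooses one of $m$ actions, round after round, and earns a reward that depends also on the choices of others. Looking back, the agent can ask whether some systematic change to its play would have earned more. It might have played one fixed action throughout, a comparison that defines *external regret*. It might have played $b$ whenever it played $a$, which defines *internal regret*. Or it might have made such a substitution for every action at once, which defines *swap regret*.

Greenwald and Jafari [8] unified these comparisons by means of a set Φ of transformations. They showed that a Φ-no-regret algorithm exists for every finite set of continuous linear maps, and that the empirical play of such algorithms converges to the set of Φ-equilibria. They also showed that no-internal-regret implies Φ-no-regret for every finite set of stochastic matrices. Exponential weights gives the rate $O(\sqrt{T\log|\Phi|})$ over $T$ rounds [3, 18], and recent algorithms adapt to the sparsity of each transformation [9, 14]. External regret can even be bounded in self-play, given exact expected rewards [1, 13]. All of these algorithms need *full information*: the agent must learn what each of its actions would have earned.

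Often an agent sees only what it did earn, which is called *bandit feedback*. Hart and Mas-Colell [10] showed that no-internal-regret remains attainable. The standard quantitative method, as in Stoltz [17], runs exponential weights over Φ with the importance-weighted estimates of Auer et al. [2]. It gives regret $O(\sqrt{mT\log|\Phi|})$, the best general bound known to us. Later work gave efficient algorithms for swap regret [3, 11, 12], with bounds of order $m\sqrt T$ up to logarithms, and treated very large action sets [4]. For internal regret, we know of no improvement on the upper bound $O(\sqrt{mT\log m})$, apart from the trivial $\lceil T/m\rceil$, and of no lower bound above $\Omega(\sqrt T)$.

In this article, we show that the cost of bandit feedback is governed by the number of actions that a transformation *moves*. If no element of Φ moves more than $d$ actions, then the regret of our algorithm is

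$$O\big(\sqrt{d\,T\log|\Phi|}\big),$$

in expectation and with high probability, against adaptive opponents. For internal regret $d=1$, so the factor $\sqrt m$ disappears. We then prove that the resulting rate is optimal, logarithm included, even against opponents who fix their actions in advance. More generally, for the maps that alter at most $k\le m^{1-\epsilon}$ actions, the minimax regret is $\Theta(k\min\{T/m,\sqrt{T\log m}\})$. For external and swap regret, where all actions can be moved, our upper bound only recovers known rates.

Section 2 gives a condition under which the negative orthant can be approached with bandit feedback. Section 3 shows that the condition can always be met, and derives the main theorem. Section 4 proves the lower bound, and Section 5 turns to games.

## 2 Approachability

Let the agent's action set $A$ be a standard Borel space, and let $A'$ be the opponents' joint action set. When $A$ is finite, we write $m=|A|\ge2$. Rewards are given by a measurable function $r:A\times A'\to[0,1]$, which the agent need not know.

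In round $t$, a *bandit algorithm* selects $q_t\in\Delta(A)$ as a function of the agent's own past actions and rewards. The opponents select $a'_t$, possibly using $q_t$ and the entire past. Then $a_t$ is drawn from $q_t$. Writing $u_t=r(\cdot,a'_t)$, the agent observes the number $u_t(a_t)$ and nothing else. We put $u_t(q)=\int u_t\,dq$. The symbol $\mathbb E_t$ denotes expectation conditional on everything that precedes the draw of $a_t$.

Let Φ be a nonempty finite set of linear maps $\phi:\Delta(A)\to\Delta(A)$, each given by a Markov kernel. No continuity is assumed. When $A$ is finite, $\phi$ is a stochastic matrix with entries $\phi(a,b)=\phi(\delta_a)_b$. As in [8], regret is measured on the actions actually played:

$$\rho_t(\phi)=u_t(\phi(\delta_{a_t}))-u_t(a_t),\qquad R_T(\phi)=\sum_{t=1}^T\rho_t(\phi),\qquad \mathrm{Reg}_T(\Phi)=\max_{\phi\in\Phi}R_T(\phi)^+ .$$

Thus $\mathrm{Reg}_T(\Phi)/T$ is the sup-norm distance from the average regret vector to the negative orthant. An algorithm satisfies *Φ-no-regret* if this distance tends to zero almost surely, whatever the opponents do.

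The algorithm of [8], like that of Foster and Vohra [6], plays a fixed point of a weighted average of the maps in Φ. We ask for an approximate fixed point that also permits accurate estimation.

**Definition 1.** *Let $w\in\Delta(\Phi)$ have positive entries, let $0<\eta\le1/2$, and let $\kappa\ge1$. An element $q\in\Delta(A)$ is* $(\eta,\kappa)$-compatible *with $w$ if each $\phi(q)$ has a density $f_\phi\ge0$ with respect to $q$, and*

$$\sum_{\phi}w_\phi f_\phi\le1+\eta\quad q\text{-almost everywhere},\tag{1}$$

$$\sum_\phi w_\phi\int(f_\phi-1)^2\,dq\le2\kappa .\tag{2}$$

Our algorithm starts with $w_1$ uniform on Φ. In round $t$, it plays some $q_t$ that is compatible with $w_t$, with densities $f_{t,\phi}$. It then sets

$$Y_t(\phi)=1+\eta\,\big(f_{t,\phi}(a_t)-1\big)\big(1-u_t(a_t)\big),\qquad w_{t+1,\phi}=\frac{w_{t,\phi}}{Z_t\,Y_t(\phi)},\tag{3}$$

where $Z_t=\sum_\phi w_{t,\phi}/Y_t(\phi)$. Since $Y_t(\phi)\ge1/2$, the weights stay positive.

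This is a variant of the Exp4 algorithm [2], with a logarithmic smoothing of the estimates of the kind used by Neu [15]. The left side of (2) is a chi-squared information. Eldowa et al. [5] use this quantity to bound regret against a fixed set of distributions.

**Theorem 1.** *Suppose that $q_t$ is $(\eta,\kappa)$-compatible with $w_t$ in every round. Then for every $\beta\in(0,1)$, with probability at least $1-\beta$, for all $t$,*

$$\mathrm{Reg}_t(\Phi)\le\frac{4\ln(3|\Phi|/\beta)}{\eta}+6\eta\kappa t .\tag{4}$$

*Proof.* Let $\bar\rho_t(\phi)=\mathbb E_t\rho_t(\phi)=u_t(\phi(q_t))-u_t(q_t)$. We make three one-step estimates.

First, by the definition of the densities,

$$\mathbb E_tY_t(\phi)=1+\eta\int(1-u_t)\,d\big(\phi(q_t)-q_t\big)=1-\eta\bar\rho_t(\phi)\le e^{-\eta\bar\rho_t(\phi)} .$$

Second, since $|\rho_t(\phi)|\le1$, Hoeffding's lemma gives $\mathbb E_t\,e^{\eta(\rho_t(\phi)-\bar\rho_t(\phi))}\le e^{\eta^2/2}$.

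Third, put $F=\sum_\phi w_{t,\phi}f_{t,\phi}$. For $x\ge-1/2$ we have $1/(1+x)\le1-x+2x^2$, and hence

$$Z_t\le1+\eta\,(1-F(a_t))^++2\eta^2\sum_\phi w_{t,\phi}\big(f_{t,\phi}(a_t)-1\big)^2 .$$

Since $\int F\,dq_t=1$, condition (1) gives $\int(1-F)^+dq_t=\int(F-1)^+dq_t\le\eta$. Together with (2), this yields $\mathbb E_tZ_t\le1+\eta^2+4\kappa\eta^2\le e^{5\kappa\eta^2}$.

It follows that the $2|\Phi|+1$ processes

$$\prod_{s\le t}Y_s(\phi)e^{\eta\bar\rho_s(\phi)},\qquad\prod_{s\le t}e^{\eta(\rho_s(\phi)-\bar\rho_s(\phi))-\eta^2/2},\qquad\prod_{s\le t}Z_se^{-5\kappa\eta^2}$$

are nonnegative supermartingales that start at 1. By Ville's maximal inequality and a union bound, with probability at least $1-\beta$ none of them ever exceeds $3|\Phi|/\beta$. On that event, multiplying the three gives

$$e^{\eta R_t(\phi)-(5\kappa+1/2)\eta^2t}\prod_{s\le t}Y_s(\phi)Z_s\le(3|\Phi|/\beta)^3$$

for all $t$ and $\phi$. By (3), $\prod_{s\le t}Y_s(\phi)Z_s=w_{1,\phi}/w_{t+1,\phi}\ge1/|\Phi|$. Taking logarithms proves (4). ∎

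## 3 No-Regret Learning

We now find compatible distributions for which κ is small.

**Definition 2.** *For finite $A$, the* displacement *of a linear map φ is $d(\phi)=\sum_{a}(1-\phi(a,a))$. Set $d(\Phi)=\max\{1,\max_{\phi\in\Phi}d(\phi)\}$ and*

$$\kappa(\Phi)=\min\{d(\Phi),|\Phi|\}.$$

*For infinite $A$, set $\kappa(\Phi)=|\Phi|$.*

The displacement of a deterministic map is the number of actions it moves. For finite $A$, we always have $\kappa(\Phi)\le m$.

Earlier bandit analyses [3, 12, 17] use the fixed point equation to cancel importance weights, at a cost of one unit of variance per action. The next lemma charges an action only for the fraction of its probability that is taken away from it. At a fixed point, this also accounts for all the probability that is brought to it.

**Lemma 1.** *For every positive $w\in\Delta(\Phi)$ and every $\eta\in(0,1/2]$, some $q\in\Delta(A)$ is $(\eta,\kappa(\Phi))$-compatible with $w$. If $A$ is finite, any fixed point of $P=\sum_\phi w_\phi\phi$ will do.*

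*Proof.* If $A$ is finite, let $q$ be a stationary distribution of $P$. Otherwise, fix any $\mu\in\Delta(A)$ and let

$$q=\sum_{j\ge0}\eta(1+\eta)^{-j-1}P^j(\mu).$$

In either case $P(q)\le(1+\eta)q$ as measures. Hence the densities $f_\phi$ exist and satisfy (1). In particular $w_\phi f_\phi\le1+\eta$, so

$$\sum_\phi w_\phi\int(f_\phi-1)^2dq\le\sum_\phi\int w_\phi f_\phi^2\,dq\le(1+\eta)|\Phi|\le2|\Phi| .$$

Now let $A$ be finite, and fix $b\in A$. The numbers $\phi(q)_b-q_b$ have mean zero under $w$, and $\phi(q)_b\ge q_b\,\phi(b,b)$. Therefore

$$\sum_\phi w_\phi|\phi(q)_b-q_b|=2\sum_\phi w_\phi\big(q_b-\phi(q)_b\big)^+\le2q_b\sum_\phi w_\phi\big(1-\phi(b,b)\big).$$

Since $|\phi(q)_b-q_b|\le1$, the left side of (2) is

$$\sum_{b:\,q_b>0}\sum_\phi w_\phi\frac{(\phi(q)_b-q_b)^2}{q_b}\le2\sum_b\sum_\phi w_\phi\big(1-\phi(b,b)\big)\le2d(\Phi).\qquad∎$$

For infinite $A$, the distribution above depends measurably on $w$. Because $A$ is standard Borel, the densities can be chosen jointly measurable in $w$ and $a$. The algorithm is therefore well defined, and we obtain our main theorem.

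**Theorem 2.** *Let Φ be any finite set of linear maps, and let $\kappa=\kappa(\Phi)$. For every $T$ and $\beta\in(0,1)$, there is a bandit algorithm such that, against any opponents, with probability at least $1-\beta$,*

$$\max_{t\le T}\mathrm{Reg}_t(\Phi)\le10\sqrt{\kappa\,T\ln(3|\Phi|/\beta)} .$$

*The algorithm for $\beta=1/3$ also satisfies $\mathbb E\,\mathrm{Reg}_T(\Phi)\le10\sqrt{\kappa T\ln(9|\Phi|)}$.*

*Proof.* Put $L=\ln(3|\Phi|/\beta)$ and $\eta=\sqrt{L/(\kappa T)}$. If $\eta>1/2$, then $10\sqrt{\kappa TL}>T$, and any algorithm will do. Otherwise, the first claim follows from Lemma 1 and Theorem 1.

For a given η, inequality (4) holds at every confidence level. Integrating this tail bound gives

$$\mathbb E\,\mathrm{Reg}_T(\Phi)\le\frac{4(\ln(3|\Phi|)+1)}{\eta}+6\eta\kappa T.$$

When $\beta=1/3$, we have $\ln(3|\Phi|)+1\le L$, and the second claim follows. ∎

The next corollary removes the need to know $T$. It gives the conclusion of the existence theorem of [8] under bandit feedback, without compactness or continuity.

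**Corollary 1.** *For every finite Φ and $\beta\in(0,1)$, there is a bandit algorithm that satisfies Φ-no-regret and for which, with probability at least $1-\beta$, for all $T$,*

$$\mathrm{Reg}_T(\Phi)\le35\sqrt{\kappa(\Phi)\,T\,\ln\frac{3|\Phi|(2+\log_2T)^2}{\beta}} .$$

*Proof.* For $j=0,1,\dots$, run the algorithm of Theorem 2 afresh in rounds $2^j,\dots,2^{j+1}-1$, with horizon $2^j$ and failure probability $\beta/(j+2)^2$. These probabilities sum to less than β. If no run fails, add up their bounds and use $\sum_{j\le\log_2T}2^{j/2}\le3.5\sqrt T$.

By the Borel–Cantelli lemma, almost surely only finitely many runs fail. These contribute a finite amount of regret, so $\mathrm{Reg}_T(\Phi)/T\to0$. ∎

The following family of sets connects the three classical notions of regret.

**Definition 3.** *Let $m=gM$, and partition $A$ into $M$* blocks *of $g$ actions each. For $1\le k\le M$, the set $\Phi_{g,k}$ consists of the maps that select at most $k$ blocks, send each selected block to a single action (which may depend on the block), and fix all other actions.*

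Apart from the identity map, $\Phi_{1,1}$ is the set $\Phi_{\rm INT}$ that defines internal regret, and $\Phi_{m,1}$ is the set $\Phi_{\rm EXT}$ that defines external regret. The set $\Phi_{1,m}$ defines swap regret.

**Corollary 2.** *For each $g$ and $T$, a single bandit algorithm guarantees, for all $k$,*

$$\mathbb E\,\mathrm{Reg}_T(\Phi_{g,k})\le25\,k\sqrt{gT\ln m}.$$

*In particular, $\mathbb E\,\mathrm{Reg}_T(\Phi_{\rm INT})\le25\sqrt{T\ln m}$ is attainable.*

*Proof.* Apply Theorem 2 to $\Phi_{g,1}$. Here $\kappa\le g$ and $\ln(9|\Phi_{g,1}|)\le\ln(9(m^2+1))\le6\ln m$. The regret of a map in $\Phi_{g,k}$ is the sum of the regrets of at most $k$ maps in $\Phi_{g,1}$, one for each selected block. ∎

This algorithm is efficient. It stores at most $m^2+1$ weights and computes one stationary distribution per round.

## 4 Lower Bounds

An agent who cycles through the blocks has $\mathrm{Reg}_T(\Phi_{g,k})\le k\lceil T/M\rceil$. In this section, we show that the better of this rule and Corollary 2 is optimal whenever $kg\le m^{1-\epsilon}$.

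The usual lower bound for bandits hides one good action among many [2]. That is not enough here, since the agent can keep its internal regret small by spreading out its play. We therefore use a tree of rewards that forces the agent to concentrate on a different block in each of many phases. In some phases we also hide a good action. The agent may usually find it, but not in all of these phases, and this is the source of the logarithm.

Trees with randomly omitted parts appear in the full-information lower bounds of Dagan et al. [4] and of Peng and Rubinstein [16]. Gerchinovitz and Lattimore [7] use a change of measure to show that rare failures are unavoidable. For bounded $M$, we use the following result of Auer et al. [2, Theorem 5.1]: for $m\ge2$ actions and any $T$, there is a distribution over fixed reward sequences under which every bandit algorithm has expected external regret at least $\frac1{20}\min\{\sqrt{mT},T\}$.

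**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Let $m=gM\ge2$, $T\ge M$, and $1\le k\le\lceil M/\ln^7(eM)\rceil$. For every bandit algorithm there is a fixed sequence $u_1,\dots,u_T\in[0,1]^A$ on which*

$$\mathbb E\,\mathrm{Reg}_T(\Phi_{g,k})\ge c\,k\min\Big\{\frac TM,\ \sqrt{gT\ln(eM/k)}\Big\}.$$

*Proof.* We draw the whole reward sequence at random before play begins. Let $B$ be the expectation of $\mathrm{Reg}_T(\Phi_{g,k})$ over both this draw and the agent's actions. It suffices to bound $B$ from below.

For a block $v$, let $G_v\ge0$ be the positive part of the largest regret, at time $T$, of a map that sends $v$ to a single action and fixes everything else. Regrets of distinct blocks add. Hence, for every set $S$ of blocks,

$$\sum_{v\in S}\mathbb E\,G_v\le\lceil|S|/k\rceil\,B .\tag{5}$$

Moreover, the regret of any constant map is at most $\sum_vG_v$.

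Let $M_0$ be a sufficiently large absolute constant. If $M\le M_0$, the cited result gives $MB\ge\frac1{20}\min\{\sqrt{mT},T\}$, which proves the claim for any $c\le1/(20M_0^2)$. Assume from now on that $M>M_0$.

*The rewards.* Let $K=2^H$ be the largest power of two with $3K\le M$, so that $M<6K$. The hypothesis on $k$ gives

$$K/k\ge\ln^7(eM)/12.\tag{6}$$

In particular, $K/k$ can be made as large as we please by the choice of $M_0$. Put

$$\ell=\lfloor T/K\rfloor,\qquad\lambda=\min\Big\{\frac18,\ \sqrt{\frac{Kg\ln(K/k)}{6144\,\ell}}\Big\}.$$

Identify $2K-1$ of the blocks with the nodes of a complete binary tree with $K$ leaves, which have height 0. The actions in the remaining blocks form the *pool*. There are at least $Kg$ of them.

Divide the first $K\ell$ rounds into $K$ phases of $\ell$ rounds. All rewards in later rounds are zero. A node is *active* in phase $i$ if it lies on the path from the root to the $i$th leaf. Thus an internal node is active during an interval of phases, its left child during the first half of that interval, and its right child during the second half.

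Let $\gamma_j=1/(j(j+1))$. The following random choices are independent.

- Each node of height $j\ge1$ is *marked* with probability $\gamma_j/2$. A phase is *paused* if it lies in the second half of the interval of some marked node. Otherwise it is *live*. Since $\sum_j\gamma_j\le1$, each phase is live with probability at least $1/2$.
- Each phase is *special* with probability $1/12$, and *ordinary* otherwise. Each special phase has a *hidden action*, drawn uniformly from the pool.

In a paused phase, all rewards are zero. In a live phase, action $a$ has mean reward $\frac12+\lambda x_t(a)$, where

$$x_t(a)=\begin{cases}1/(j+1)&\text{if }a\text{ belongs to an active node of height }j,\\2&\text{if }a\text{ is the hidden action of the phase},\\-1&\text{otherwise.}\end{cases}$$

Actions in the tree pay exactly their means. Actions in the pool pay independent Bernoulli rewards with these means.

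*Step 1: active internal nodes are rarely played.* Let $v$ be a node of height $j\ge1$. Let $N'_v$ and $N''_v$ count the live rounds in which the agent plays in $v$ during the first and second halves of its interval. Outside that interval, $v$ and its children have equal rewards.

If $v$ is marked, the regret for sending $v$ to an action of its left child is exactly $\lambda\gamma_jN'_v$. The mark of $v$ affects only the second half of its interval, so it is independent of $N'_v$. Hence

$$\mathbb E\,G_v\ge\tfrac12\lambda\gamma_j^2\,\mathbb E N'_v .$$

Whether or not $v$ is marked, sending it to an action of its right child shows that

$$G_v\ge\lambda(\gamma_jN''_v-2N'_v).$$

Combining the two inequalities, we find that $\mathbb E(N'_v+N''_v)\le7\,\mathbb E G_v/(\lambda\gamma_j^3)$.

Let $X$ count the live rounds in which the agent plays in an active internal node. There are $K2^{-j}$ nodes of height $j$. By (5),

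$$\mathbb EX\le\frac{7B}{\lambda}\sum_{j=1}^H\gamma_j^{-3}\Big(1+\frac{K2^{-j}}k\Big)\le C\,\frac{KB}{k\lambda}\tag{7}$$

for an absolute constant $C$. The last step uses $\gamma_j^{-3}\le8j^6$, the convergence of $\sum_j j^62^{-j}$, and the bound $H^7=O(K/k)$, which follows from (6).

*Step 2: active leaves are often played.* Let $X'$ count the rounds of live ordinary phases in which the agent plays in the active leaf. Consider a constant map to an action of the root, for which $x_t\ge0$ in every live round. Its expected regret is at least $\lambda\,\mathbb E\sum_{t\text{ live}}(-x_t(a_t))$.

In a special phase, the summand is at least $1-3$. In an ordinary phase, it is at least $1-2$ in the rounds counted by $X$ or $X'$, and it equals 1 in all other rounds. Applying (5) to the set of all blocks, we obtain

$$\lambda\Big(\frac{K\ell}2-\frac{3K\ell}{12}-2\,\mathbb EX-2\,\mathbb EX'\Big)\le\lceil M/k\rceil B\le\frac{12KB}k .$$

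Put $c_1=1/(8(2C+12))$. By (7), either $B\ge c_1k\lambda\ell$, or

$$\mathbb EX'\ge K\ell/16 .\tag{8}$$

In the next two steps we assume (8), and show that it implies $B\ge2^{-13}k\lambda\ell$.

*Step 3: some hidden actions are missed.* Let $\mathcal F_i$ be generated by all the marks, the types and hidden actions of the phases before $i$, and the agent's actions and observations before phase $i$. Condition on $\mathcal F_i$, and suppose that phase $i$ is live. Let $P_0$ be the law of the actions and observations in that phase if it is ordinary. Let $P_b$ be their law if it is special with hidden action $b$, and let $\bar P$ be the average of $P_b$ over the pool.

The Kullback–Leibler divergence between Bernoulli laws with means $\frac12-\lambda$ and $\frac12+2\lambda$ is at most $9\lambda^2/(\frac14-4\lambda^2)\le48\lambda^2$. By the chain rule, $\mathrm{KL}(P_0\|P_b)$ is at most $48\lambda^2$ times the expected number of plays of $b$ under $P_0$. These expected numbers sum to at most $\ell$. By convexity,

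$$\mathrm{KL}(P_0\|\bar P)\le\frac{48\lambda^2\ell}{Kg}\le\frac{\ln(K/k)}{128}.\tag{9}$$

Let $E_i$ be the event that the agent plays in leaf $i$ at least $\ell/32$ times during phase $i$. Put $\pi_i=P_0(E_i)$ if the phase is live, and $\pi_i=0$ otherwise. Since $\mathbb EX'\le K\ell/32+\ell\,\mathbb E\sum_i\pi_i$, inequality (8) gives $\mathbb E\sum_i\pi_i\ge K/32$.

Call phase $i$ *exposed* if $\pi_i\ge1/64$, a property determined by $\mathcal F_i$. Let $U$ be the number of exposed phases. Then $\sum_i\pi_i\le U+K/64$, so $\mathbb EU\ge K/64$. Since $U\le K$,

$$\Pr(U\ge K/128)\ge1/128 .\tag{10}$$

Call phase $i$ a *miss* if it is live and special and $E_i$ occurs. By the data processing inequality,

$$\mathrm{KL}(P_0\|\bar P)\ge\pi_i\ln\frac1{\bar P(E_i)}-\ln2 .$$

By (9), an exposed phase therefore has $\bar P(E_i)\ge2^{-64}\sqrt{k/K}$. Given $\mathcal F_i$, it is a miss with probability at least

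$$\theta=\tfrac1{12}\,2^{-64}\sqrt{k/K}.$$

Let $W$ be the number of misses. For an exposed phase,

$$\mathbb E\big[e^{-\mathbf 1\{i\text{ is a miss}\}}\mid\mathcal F_i\big]\le1-(1-1/e)\theta\le e^{-\theta/2}.$$

Multiplying over the phases gives $\mathbb E\,e^{\theta U/2-W}\le1$. By (6), we may choose $M_0$ so that $\theta K/256\ge10k$. Markov's inequality then gives

$$\Pr(W<k,\ U\ge K/128)\le e^{k-\theta K/256}\le e^{-9}\le1/256 .$$

Together with (10), this shows that $\Pr(W\ge k)\ge1/256$.

*Step 4: misses cause regret.* Condition on all marks, types and hidden actions, and on all the agent's actions and observations. This determines the misses. The rewards that the agent did not observe retain their means, since they have no influence on its history.

If $W\ge k$, let $\phi\in\Phi_{g,k}$ send the leaves of the first $k$ misses to the hidden actions of those phases. Each play of such a leaf during its own phase contributes $\lambda(2-1)=\lambda$ to the conditional expectation of $R_T(\phi)$. Each play at another time contributes a nonnegative amount, because an inactive leaf has the least possible mean. Thus the conditional expectation is at least $k\lambda\ell/32$. Since $\mathrm{Reg}_T\ge0$ always, $B\ge2^{-13}k\lambda\ell$.

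In either case of Step 2, then, $B\ge\min\{c_1,2^{-13}\}\,k\lambda\ell$. Finally, $K\ell\ge T/2$ and $\ell\ge T/M$, while $\ln(K/k)\ge\frac12\ln(eM/k)$ for large $M_0$. Hence

$$\lambda\ell=\min\Big\{\frac\ell8,\sqrt{\frac{K\ell g\ln(K/k)}{6144}}\Big\}\ge\frac1{160}\min\Big\{\frac TM,\sqrt{gT\ln(eM/k)}\Big\}.\qquad∎$$

Let $V_T(\Phi)$ be the smallest bound on $\mathbb E\,\mathrm{Reg}_T(\Phi)$ that a bandit algorithm can guarantee for all reward functions and opponents. The next result holds whether the opponents are adaptive or fix their actions in advance.

**Corollary 3.** *For all $T\ge m\ge2$, with absolute constants,*

$$V_T(\Phi_{\rm INT})=\Theta\Big(\min\Big\{\frac Tm,\ \sqrt{T\ln m}\Big\}\Big).$$

*More generally, fix $\epsilon\in(0,1)$. If $kg\le m^{1-\epsilon}$ and $T\ge m/g$, then, with constants that depend only on ε,*

$$V_T(\Phi_{g,k})=\Theta\Big(k\min\Big\{\frac{gT}m,\ \sqrt{gT\ln m}\Big\}\Big).$$

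*Proof.* The upper bounds follow from Corollary 2 and the cycling rule. For the lower bounds, note that $M/k\ge m^\epsilon$. Thus $\ln(eM/k)\ge\epsilon\ln m$, and the hypothesis of Theorem 3 holds once $m$ exceeds a constant that depends on ε. For smaller $m$, apply Theorem 3 to the subset $\Phi_{g,1}$. The first statement is the case $g=k=1$, $\epsilon=1/2$. ∎

For $\Phi=\Phi_{g,k}$ we have $\kappa(\Phi)\le kg$ and $\ln|\Phi|=O(k\ln m)$. For long horizons, the bound of Theorem 2 is therefore tight up to a constant throughout this range of $g$ and $k$.

Corollary 3 also determines the internal regret that can be guaranteed regardless of the number of actions: it is $\Theta(\sqrt{T\log T})$. The earlier bandit bound, combined with cycling, gives only $O(T^{2/3}\log^{1/3}T)$.

## 5 Φ-Equilibrium

Take an $n$-player game with standard Borel action sets $A_i$ and measurable rewards $r_i$ with values in $[0,1]$. Give each player a finite set $\Phi_i$ of linear maps. A map $\phi\in\Phi_i$ acts on a joint distribution $z$ by applying its kernel to the $i$th coordinate and leaving the others alone.

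Following [8], $z$ is a *Φ-equilibrium* if $r_i(\phi(z))\le r_i(z)$ for all $i$ and all $\phi\in\Phi_i$. The choice $\Phi_i=\Phi_{\rm INT}$ gives correlated equilibrium. Let $z_T$ be the empirical distribution of the action profiles played in the first $T$ rounds.

**Theorem 4.** *Suppose that each player $i$ observes only its own actions and rewards, and uses the algorithm of Corollary 1 for $\Phi_i$ with failure probability $\beta/n$. Then with probability at least $1-\beta$, for all $T$, all $i$, and all $\phi\in\Phi_i$,*

$$r_i(\phi(z_T))-r_i(z_T)\le35\sqrt{\frac{\kappa(\Phi_i)}T\,\ln\frac{3n|\Phi_i|(2+\log_2T)^2}\beta}.$$

*Almost surely, the limit superior of each left side is at most zero. If the game is finite, then $z_T$ converges to the set of Φ-equilibria almost surely.*

*Proof.* Given the past, the players draw their actions independently. Each player therefore faces opponents of the kind allowed in Section 2. By linearity,

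$$r_i(\phi(z_T))-r_i(z_T)=\frac1T\sum_{t=1}^T\Big(r_i\big(\phi(\delta_{a_{i,t}}),a_{-i,t}\big)-r_i(a_{i,t},a_{-i,t})\Big),$$

which is player $i$'s average regret for φ. The first two claims follow from Corollary 1 and a union bound.

In a finite game, the joint distributions form a compact set, on which the equilibrium constraints are continuous. Almost surely, every limit point of $(z_T)$ satisfies all of them. The distance from $z_T$ to the set of Φ-equilibria therefore tends to zero. ∎

For a prescribed accuracy, the players can use Theorem 2 directly. If each has at most $m$ actions, then after $O(\epsilon^{-2}\log(nm/\beta))$ rounds, with probability at least $1-\beta$, each of the pairwise inequalities that define correlated equilibrium holds to within ε. The earlier bandit bound gives this guarantee only after $m$ times as many rounds.

## 6 Conclusion

We have shown that Φ-no-regret learning, and with it convergence to Φ-equilibrium, can be achieved from bandit feedback at a rate governed by how many actions each transformation moves. For internal regret this removes a factor of $\sqrt m$, and the resulting bound is optimal up to a constant.

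Two questions remain outside our results. When $kg$ is close to $m$, Theorem 3 and the monotonicity of $V_T(\Phi_{g,k})$ in $k$ match our upper bound only up to a power of $\log m$. Also, our lower bound concerns the expectation of the largest regret. We do not know whether the factor $\sqrt{\log m}$ is still needed if one asks only that each regret be small in expectation.
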